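# A short proof of the rank formulas for threshold and exactly ℓ-out-of-k tensors based on partial fractions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Inference in a Bayesian network becomes cheaper when its conditional probability tables are short sums of rank-one tensors. Vomlel and Tichavský studied the symmetric rank of the tables of the exactly ℓ-out-of-k and threshold functions in the real and complex domains. We give a short, self-contained proof of their rank results. The entries of both tensors are expansion coefficients of $1/g$, where $g=x^\ell(x-c)$ and $c$ is 0 or 1. A decomposition is an approximation of $1/g$ by a sum of partial fractions. Subtracting the two fractions gives one degree inequality, from which the lower bounds and the decompositions follow in both domains. The proof covers $1\le\ell\le k-1$ for the exact function and $2\le\ell\le k-1$ for the threshold function. It also shows that the threshold tensor has real symmetric rank $k-1$ for $2\le\ell\le k-2$, which confirms the conjecture of Vomlel and Tichavský.

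*Keywords:* Bayesian networks, CP tensor decomposition, Symmetric tensor rank, Partial fractions

## 1. Introduction

A Bayesian network stores one conditional probability table for each variable. The size of this table is exponential in the number of parents, so exact inference with many parents has to use the structure inside the table. One way is to regard the table as a tensor and write it as a sum of rank-one tensors, called a Canonical Polyadic (CP) decomposition. The table can then be replaced by small factors that share an auxiliary variable, with one state for each term of the sum.

Díez and Galán [1] gave such a factorization for the noisy-max model. Savicky and Vomlel [2] identified the least number of auxiliary states with the tensor rank. Vomlel [3] studied approximate decompositions of ℓ-out-of-k tables.

Vomlel and Tichavský [4] treated exact symmetric decompositions of the exactly ℓ-out-of-k tensor $\mathcal S(\ell,k)$ and the threshold tensor $\mathcal T(\ell,k)$. Their main result consists of their Propositions 1 and 3:

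- In the real domain, $\mathcal S(\ell,k)$ has symmetric rank $k$ for $2\le\ell\le k-2$, and $\mathcal T(\ell,k)$ has symmetric rank at least $k-1$ for $3\le\ell\le k-2$.
- In the complex domain, $\mathcal S(\ell,k)$ for $1\le\ell\le k-1$ and $\mathcal T(\ell,k)$ for $2\le\ell\le k-1$ have symmetric rank $\max\{\ell+1,k-\ell+1\}$, attained by explicit decompositions.

They conjectured that the real bound $k-1$ is attained. The ranks of $\mathcal S(\ell,k)$ had also been obtained, in the language of binary monomials, by Boij, Carlini and Geramita [5].

We prove all of these statements, including the conjecture, from one identity between rational functions. Apart from partial fractions, we need only Rolle's theorem and the intermediate value theorem. No result on tensor rank is assumed.

Section 2 defines the tensors and proves the identity. Section 3 states the rank formulas and relates the argument to the literature on binary forms. Section 4 compares it with the earlier proofs. The remaining steps are in four brief appendices.

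## 2. The two tensors and their generating function

Throughout, $\mathbb F$ is $\mathbb R$ or $\mathbb C$. We use the conventions $0^0=1$ and $\deg 0=-\infty$.

**Definition 1.** The *weight* of an index $(i_1,\dots,i_k)\in\{0,1\}^k$ is $i_1+\dots+i_k$. The tensor $\mathcal S(\ell,k)$ equals 1 at the indices of weight exactly $\ell$. The tensor $\mathcal T(\ell,k)$ equals 1 at the indices of weight at least $\ell$. All other entries are 0.

**Definition 2.** The *symmetric rank* $\operatorname{srank}_{\mathbb F}(\mathcal A)$ of a symmetric tensor $\mathcal A$ is the least $r$ such that

$$\mathcal A=\sum_{i=1}^r b_i\,(u_i,v_i)^{\otimes k},\qquad b_i,u_i,v_i\in\mathbb F .$$

Here $(u,v)^{\otimes k}$ has the entry $u^{k-j}v^j$ at every index of weight $j$.

We treat the two tensors together. Put $c=0$ if $\mathcal A=\mathcal S(\ell,k)$ and $c=1$ if $\mathcal A=\mathcal T(\ell,k)$. From now on we assume

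$$c<\ell<k$$

and write

$$g(x)=x^\ell(x-c).$$

Let $A_j=0$ for $j<\ell$ and $A_j=c^{\,j-\ell}$ for $j\ge\ell$. For $j\le k$, the number $A_j$ is the entry of $\mathcal A$ at weight $j$. For large $|x|$, the geometric series gives

$$\frac1{g(x)}=\sum_{j\ge0}\frac{A_j}{x^{j+1}},\qquad\qquad \frac1{x-a}=\sum_{j\ge0}\frac{a^j}{x^{j+1}} .\tag{1}$$

Thus $\mathcal A$ corresponds to $1/g$, and $(1,a)^{\otimes k}$ corresponds to $1/(x-a)$.

*Remark.* The assumption $\ell>c$ says exactly that $x^2$ divides $g$. The excluded tensors are elementary: those with $\ell\in\{0,k\}$ have rank one, and $\mathcal T(1,k)=(1,1)^{\otimes k}-(1,0)^{\otimes k}$.

Let $p\in\mathbb F[x]$ have degree $n$ and distinct roots $a_1,\dots,a_n\in\mathbb F$. The partial fraction expansion

$$\frac{M(x)}{p(x)}=\sum_{i=1}^n\frac{b_i}{x-a_i},\qquad b_i=\frac{M(a_i)}{p'(a_i)},\tag{2}$$

is a bijection between the polynomials $M\in\mathbb F[x]$ of degree less than $n$ and the vectors of amplitudes $(b_1,\dots,b_n)\in\mathbb F^n$.

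**Lemma 1.** *In the setting of (2), for every $m\ge0$,*

$$\sum_{i=1}^n b_ia_i^j=A_j\ \text{ for } j=0,\dots,m\quad\Longleftrightarrow\quad \deg(p-gM)<n+\ell-m .$$

*Proof.* By (1) and (2),

$$\frac{p-gM}{gp}=\frac1g-\frac Mp=\sum_{j\ge0}\frac{A_j-\sum_i b_ia_i^j}{x^{j+1}} .$$

Since $\deg(gp)=n+\ell+1$, each of the two conditions says that this function is $O(|x|^{-m-2})$ as $|x|\to\infty$. □

The rest of the paper concerns the condition

$$\boxed{\;p=gM+R,\qquad \deg R<r+\ell-k,\qquad M,R\in\mathbb F[x].\;}\tag{3}$$

**Corollary 1.**

*(A) If $p$ has degree $r$, has distinct roots $a_1,\dots,a_r\in\mathbb F$, and satisfies (3), then*

$$\mathcal A=\sum_{i=1}^r\frac{M(a_i)}{p'(a_i)}\,(1,a_i)^{\otimes k}.\tag{4}$$

*(B) If $r=\operatorname{srank}_{\mathbb F}(\mathcal A)$, then (3) holds for some $p$ of degree $r$ or $r-1$ whose roots are all simple and lie in $\mathbb F$.*

*Proof.* (A) We have $\deg R<r$, hence $\deg M<r$. Apply Lemma 1 with $(n,m)=(r,k)$.

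(B) The vectors of a shortest decomposition are nonzero and pairwise nonproportional. After rescaling, they have the form $(1,a_i)$ with distinct $a_i$, except that one of them may be $(0,1)$. Take $p=\prod_i(x-a_i)$ and define $M$ from the amplitudes by (2).

If $(0,1)$ is absent, apply Lemma 1 with $(n,m)=(r,k)$. If it is present, it affects only the entry of weight $k$, so the lemma applies with $(n,m)=(r-1,k-1)$. In both cases $n+\ell-m=r+\ell-k$. □

## 3. Shortest symmetric CP decompositions of the two tensors

We state the results first for real and then for complex coefficients. Their lower bounds are proved together in Appendix B.

### 3.1. Decomposition in the real domain

**Proposition 1.** *In the real domain:*

*(A) $\operatorname{srank}_{\mathbb R}\mathcal S(\ell,k)=k$ for $1\le\ell\le k-1$.*

*(B) $\operatorname{srank}_{\mathbb R}\mathcal T(\ell,k)=k-1$ for $2\le\ell\le k-2$, and $\operatorname{srank}_{\mathbb R}\mathcal T(k-1,k)=k$ for $k\ge3$.*

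This contains Proposition 1 and Conjecture 1 of [4]. The decompositions are constructed in Appendix C. For $\mathcal S(\ell,k)$, any $k$ distinct real numbers can serve as the $a_i$ after a suitable shift. For $\mathcal T(\ell,k)$ with $2\le\ell\le k-2$, any $k-1$ distinct real numbers can serve after a shift and a change of scale.

**Example 1.** The polynomial $x^3(x-7)+36x$ has the roots $-2,0,3,6$. It satisfies (3) for $\mathcal S(2,4)$ with $r=4$, $g=x^3$ and $M=x-7$. Formula (4) gives

$$\mathcal S(2,4)=\tfrac9{80}(1,-2)^{\otimes4}-\tfrac7{36}(1,0)^{\otimes4}+\tfrac4{45}(1,3)^{\otimes4}-\tfrac1{144}(1,6)^{\otimes4}.$$

**Example 2.** Dividing the same roots by 7 gives the polynomial $x^3(x-1)+\frac{36}{343}x$. It satisfies (3) for $\mathcal T(3,5)$ with $r=4$ and $M=1$. This yields the smallest case of the conjecture:

$$\mathcal T(3,5)=343\left[-\tfrac1{80}\big(1,-\tfrac27\big)^{\otimes5}+\tfrac1{36}(1,0)^{\otimes5}-\tfrac1{45}\big(1,\tfrac37\big)^{\otimes5}+\tfrac1{144}\big(1,\tfrac67\big)^{\otimes5}\right].$$

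### 3.2. Decomposition in the complex domain

**Proposition 2.** *Let $r=\max\{\ell+1,k-\ell+1\}$. In the complex domain:*

*(A) For $1\le\ell\le k-1$ we have $\operatorname{srank}_{\mathbb C}\mathcal S(\ell,k)=r$ and*

$$\mathcal S(\ell,k)=\sum_{a:\ a^r=1}\frac{a^{-\ell}}{r}\,(1,a)^{\otimes k}.$$

*(B) For $2\le\ell\le k-1$ we have $\operatorname{srank}_{\mathbb C}\mathcal T(\ell,k)=r$ and*

$$\mathcal T(\ell,k)=\sum_{a:\ a^r-a^{r-1}+1=0}\frac{a^{1-\ell}}{ra-r+1}\,(1,a)^{\otimes k}.$$

The proof is completed in Appendix D. This is Proposition 3 of [4], with the same decompositions. In part (B) of that proposition, the amplitudes are defined as the unique solution of the Vandermonde system $\sum_i b_ia_i^j=A_j$, $0\le j<r$. Ours satisfy this system, so they give its solution in closed form.

**Example 3.** For $\mathcal T(2,4)$ we have $r=3$. The real root of $x^3-x^2+1$ is $a\approx-0.754878$, with amplitude $1/(a(3a-2))\approx0.310629$. This agrees with [4, Example 14].

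### 3.3. Relationship to results on binary forms

Nothing in this subsection is used in our proofs.

The symmetric rank of $\mathcal A$ is the least number of $k$th powers of linear forms whose span contains the binary form $\sum_j\binom kjA_ju^{k-j}v^j$. Describing such representations by the roots of a polynomial goes back to Sylvester [6]. Their connection with rational approximation, familiar from the methods of Prony and Padé, is also classical; see Helmke [7]. Reznick [8, Theorem 2.1] uses generating functions and partial fractions for one direction of Sylvester's theorem. Corollary 1 is a version of that theorem for our two tensors. For $c=0$, condition (3) is the one-variable form of the monomial ideal used in [5].

The bound $r\ge\ell+1$ is a case of Tokcan's bound in terms of root multiplicities [9, Theorem 3.1]. The fact that a polynomial with only real, simple roots cannot have two adjacent zero coefficients underlies the real lower bounds in [4], in [5], and here. Our use of Rolle's theorem for this step follows [4, Lemma 5]. Sadiq and Viswanath [10] prove a corresponding bound for finite difference formulas. The two polynomials of Appendix D are taken from [4].

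Blekherman and Sinn [11, Theorem 2.2] proved that a real binary form of degree $k\ge3$, other than a multiple of a $k$th power, has real rank $k$ exactly when all its roots are real. Together with the general upper bound $k$ [8, Theorem 4.10], this offers another route to the conjecture: one checks that the threshold form has a nonreal root for $2\le\ell\le k-2$. Appendix C instead constructs the decomposition directly.

## 4. Comparison with the earlier proofs

The ingredients of our proof are classical. The saving comes from working with $1/g$, which places both tensors, both fields, and both directions of the argument under condition (3). The table compares the steps with those of [4].

| Step | Proof in [4] | Present proof |
|---|---|---|
| Existence of a decomposition | Two coupled Vandermonde systems for real $\mathcal S$, three for real $\mathcal T$, and a recurrence for complex $\mathcal T$ | One subtraction of fractions |
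| The term $(0,1)^{\otimes k}$ | Revisited in each lower bound, using coordinate swapping or the complex result | Handled once: it lowers both $n$ and $m$ by one |
| Complex lower bounds | Cases according to the size of $\ell$, and a complementary tensor | $M\ne0$ and $R\ne0$ |
| Real lower bounds | The explicit Vandermonde inverse and Rolle's theorem, for each tensor | Rolle's theorem applied to (3) |
| $k-1$ real terms for $\mathcal T$ | A quadratic equation whose real solvability is left open | A shift and a change of scale |

The proof in [5] is short, but it covers only $\mathcal S(\ell,k)$. It also cites the apolarity lemma, Bertini's theorem and Descartes' rule of signs, none of which is needed here.

## 5. Conclusions

We derived the real and complex symmetric ranks of $\mathcal S(\ell,k)$ for $1\le\ell\le k-1$, and of $\mathcal T(\ell,k)$ for $2\le\ell\le k-1$, from one degree condition. The same condition gives shortest symmetric decompositions with explicit amplitudes, including the real decomposition conjectured in [4]. We have not studied which starting points give the best numerical conditioning.

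## Appendix A. Roots of derivatives

**Lemma 2.** *If a real polynomial of degree $n$ has $n$ distinct real roots, then for $0\le d<n$ its $d$th derivative has $n-d$ real roots, all simple.*

*Proof.* By Rolle's theorem, the first derivative has a root strictly between any two adjacent roots. This accounts for all its $n-1$ roots. Repeat the argument. □

## Appendix B. Lower bounds in Propositions 1 and 2

*Proof.* Let $r=\operatorname{srank}_{\mathbb F}(\mathcal A)$, and take $p=gM+R$ from Corollary 1(B).

1. Since $\ell<k$, we have $\deg R<r-1\le\deg p$. Hence $M\neq0$ and $r\ge\deg p=\deg(gM)\ge\ell+1$.

2. Since $x^2$ divides $g$ and the roots of $p$ are simple, $R\ne0$. Hence $0\le\deg R<r+\ell-k$, that is, $r\ge k-\ell+1$.

3. Let $\mathbb F=\mathbb R$ and put $d=\ell-c-1$. Then $0\le d<\deg p$, and $x^{d+2}$ divides $g$. If $r<k-c$, then $\deg R<d$, so $p^{(d)}=(gM)^{(d)}$ is divisible by $x^2$. This contradicts Lemma 2. Hence $r\ge k-c$.

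Steps 1 and 3 give the lower bounds of Proposition 1. Steps 1 and 2 give those of Proposition 2. □

## Appendix C. Real decompositions for Proposition 1

*Proof.* By Corollary 1(A), it suffices to find a real polynomial $p$ of the claimed degree $r$ that has $r$ distinct real roots and satisfies (3).

*The tensor $\mathcal S(\ell,k)$, with $r=k$.* Take any real $q$ of degree $k$ with $k$ distinct real roots. By Lemma 2, $q^{(\ell)}$ has a real root $\tau$. Then $p(x)=q(\tau+x)$ has no $x^\ell$ term. So $p=x^{\ell+1}M+R$ with $\deg R<\ell$, which is (3).

*The tensor $\mathcal T(\ell,k)$ for $\ell\le k-2$, with $r=k-1$.* Take any monic $q$ of degree $k-1$ with $k-1$ distinct real roots. By Lemma 2, $q^{(\ell-1)}$ has $k-\ell\ge2$ simple real roots. Its leading coefficient is positive, so at its second largest root $\tau$ we have $q^{(\ell)}(\tau)<0$. Therefore

$$q(\tau+x)=x^\ell H(x)+R_0(x),\qquad \deg R_0<\ell-1,\qquad H(0)<0 .$$

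Since $H$ is monic of degree $k-1-\ell\ge1$, it has a root $\lambda>0$. Put

$$p(x)=q(\tau+\lambda x)=\lambda^\ell x^\ell H(\lambda x)+R_0(\lambda x).$$

This polynomial has $k-1$ distinct real roots. It satisfies (3) because $x-1$ divides $H(\lambda x)$.

*The tensor $\mathcal T(k-1,k)$, with $r=k$.* Take the monic $p$ whose roots are any $k$ distinct real numbers with sum 1. Then $p=x^{k-1}(x-1)+R$ with $\deg R<k-1$, which is (3). □

## Appendix D. Complex decompositions for Proposition 2

*Proof.* Let $r=\max\{\ell+1,k-\ell+1\}$. Condition (3) then allows $M=x^{r-\ell-1}$ and any constant $R$.

For $\mathcal S(\ell,k)$, take $R=-1$. Then $p=x^r-1$, which has simple roots.

For $\mathcal T(\ell,k)$, take $R=1$. Then $p=x^r-x^{r-1}+1$. Its roots are simple, because all roots of $p'=x^{r-2}(rx-r+1)$ lie in $[0,1)$, where $p$ is positive.

Corollary 1(A) applies in both cases. The amplitude $M(a)/p'(a)$ equals $a^{-\ell}/r$ in the first case and $a^{1-\ell}/(ra-r+1)$ in the second. □
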